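\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\MK}[1]{\mathrm{D}^{\mathrm{MK}}_{#1}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\RR}{\mathrm{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Distributions with prescribed Monge-Kantorovich depth}
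\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the inverse problem for Monge-Kantorovich depth. Given any suitably normalized, nonnegative, upper-semi-continuous function $\DD$ on $\R^d$ that vanishes at infinity, we show that exactly one distribution $P$ has a Monge-Kantorovich depth that dominates $\DD$ everywhere and equals $\DD$ $P$-almost everywhere. When $\DD$ is quasi-concave, equality holds everywhere. Halfspace depth, like every depth with compact convex regions, is thus the Monge-Kantorovich depth of a unique distribution. We also show that two distributions coincide as soon as their depths agree at almost every observation drawn from either, with no condition on moments, densities or supports. For the spherical uniform reference and bounded supports, their Wasserstein distance is at most a constant times the power $1/(2d+2)$ of the mean absolute difference between their scalar ranks. This exponent is optimal for every $d\geq3$.
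\end{abstract}

\section{Introduction}

A depth function summarizes a distribution on $\R^d$ by one real number per point. One may ask of any such summary whether it loses information, and which functions it can produce. The first question, known as the characterization problem, has received much attention. Zonoid depth determines distributions with a finite first moment \cite{KM}. Halfspace depth determines empirical distributions \cite{SR}, and was long expected to determine all distributions, until Nagy \cite{Nagy} found a counterexample.

Chernozhukov, Galichon, Hallin and Henry \cite{CGHH} introduced a depth based on measure transportation. They fix a reference distribution $F$ and a reference depth $\DD_F$. The vector quantile map $\QQ_P$ of a distribution $P$ is the gradient of a convex function pushing $F$ forward to $P$, the vector rank $\RR_P$ is its inverse, and the {\em Monge-Kantorovich (MK) depth} is $\MK{P}=\DD_F\circ\RR_P$. Vector ranks characterize $P$ by construction, and the inference developed since then relies on this; see \cite{HBCM} and \cite{GS}. The depth, however, retains only one of their $d$ coordinates. In the leading case of a spherical reference, it keeps the rank $\|\RR_P\|$ and discards the sign $\RR_P/\|\RR_P\|$.

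In this paper we run the construction of \cite{CGHH} backwards. The depth regions are given, as an arbitrary nested family of compact sets, and the distribution is the unknown. We find that this problem is well posed. Under a condition on $(F,\DD_F)$ met by the spherical uniform, Gaussian and cubic references of \cite{CGHH}, we prove the following.
\begin{enumerate}[(a)]
\item For every upper-semi-continuous $\DD\geq0$ that vanishes at infinity and has the same maximum as $\DD_F$, there is exactly one distribution $P$ such that
\begin{equation}\label{eq:main}
\MK{P}\geq\DD\ \text{ on }\R^d,\qquad \MK{P}=\DD\ \ P\text{-almost everywhere.}
\end{equation}
If the regions of $\DD$ are convex, then $\MK{P}=\DD$ on all of $\R^d$.
\item If $\MK{P}=\MK{P'}$ almost everywhere with respect to $P+P'$, then $P=P'$. In other words, the depth-versus-depth plot of Liu, Parelius and Singh \cite{LPS}, drawn with MK depth, lies on the diagonal only when the two distributions are equal.
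\item For the spherical uniform reference, $d\geq2$, and $P$, $P'$ supported in the unit ball,
\[
W_1(P,P')\leq40\sqrt{d+1}\,\Big(\int\big|\,\|\RR_P\|-\|\RR_{P'}\|\,\big|\,d(P+P')\Big)^{1/(2d+2)} .
\]
The exponent cannot be improved when $d\geq3$.
\end{enumerate}

Result (a) is a version of Brenier's theorem \cite{Brenier} in which two nested families of sets take the place of two measures. As in Caffarelli's theory \cite{Caffarelli}, convexity of the target turns a weak solution into an exact one. The form of (\ref{eq:main}) recalls Frostman's conditions for an equilibrium measure. MK depth was proposed as an alternative to depths with convex regions, and (a) shows that its range contains all of them. Each of these depths therefore has vector quantiles, ranks and signs of its own.

To the best of our knowledge, the inverse problem for MK depth has not been considered before. The closest results belong to variational analysis. Boulmezaoud, Cieutat and Daniilidis \cite{BCD} showed that a smooth convex function that is bounded below is determined, up to a constant, by the norm of its gradient. P\'erez-Aros, Salas and Vilches \cite{PSV} removed the smoothness assumption, and Daniilidis and Drusvyatskiy \cite{DaDr} proved stability when the gradient norms are uniformly close. For the spherical uniform reference, \cite{PSV} implies that the MK depth, if known at {\em every} point of $\R^d$, determines $P$, and we claim no novelty for that special case. These results need the depth along entire curves of steepest descent. Such curves can leave the support when it is not convex or when the distribution is discrete, whereas (b) and (c) use the depth only where observations fall. This strengthening is what gives uniqueness in (a). We also allow reference regions that are neither convex nor homothetic. As for existence, conditions under which solutions of eikonal and related equations are convex appear in \cite{ALL}, \cite{BCD} and \cite{BDL}. They are akin to the convex case of (a), while (\ref{eq:main}) requires no convexity of $\DD$.

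Our proofs draw on several classical ideas. Existence follows Perron's method \cite{Ishii1}. Uniqueness combines the dilation argument for eikonal equations \cite{Ishii2} with the basic step of difference-of-convex programming \cite{PL}. The inequality in (c) comes from a contact set argument of Alexandrov-Bakelman-Pucci type. Its optimality comes from a family of discrete distributions whose atoms are staggered like the vertices of Schwarz's lantern.

\subsection*{Notation, conventions and preliminaries}

We write $\bS(\tau)$ for the closed Euclidean ball of radius $\tau$ about the origin, $|A|$ for Lebesgue measure, $\conv A$ for the convex hull, $T\#\mu$ for an image measure, and $W_1$ for the Wasserstein distance of order one. The spherical uniform distribution $U_d$ is the rotation invariant law under which the norm is uniform on $[0,1]$. The subdifferential of a convex function $f$ is $\partial f$, and $\partial f(A):=\bigcup_{u\in A}\partial f(u)$. We use the following facts about finite convex functions on an open convex set.
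\begin{itemize}
\item[(F1)] The graph of $\partial f$ over a compact set is compact, and $\partial f(u)$ is the closed convex hull of the limits of $\nabla f(u_n)$ along points of differentiability $u_n\to u$ (\cite{Rock}, Theorems 24.4, 24.7 and 25.6).
\item[(F2)] If $f_n\to f$ pointwise, $u_n\to u$ and $y_n\in\partial f_n(u_n)$, then the distance from $y_n$ to $\partial f(u)$ tends to zero (\cite{Rock}, Theorem 24.5).
\item[(F3)] For every Borel set $A$, $|\partial(f+g)(A)|\geq|\partial f(A)|+|\partial g(A)|$ (\cite{Figalli}, Lemma 2.9).
\end{itemize}
We also use McCann's theorem \cite{McCann}: if $F$ is absolutely continuous, every distribution on $\R^d$ is the image of $F$ under an $F$-almost everywhere unique gradient of a convex function.

\subsection*{Outline of the paper}
Section~\ref{sec:main} states the existence, uniqueness and regularity results. Section~\ref{sec:stab} treats stability and empirical depth-versus-depth plots. Section~\ref{sec:comp} shows how to compute the distribution from its depth. Two auxiliary results and all proofs are in the appendix.

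\section{From depth functions to distributions}\label{sec:main}

\subsection{Reference depth and Monge-Kantorovich depth}

We place the deepest point of the reference at the origin, and maintain the following condition.
\begin{itemize}
\item[(R)] The distribution $F$ is absolutely continuous, and its support is the closure of an open convex set $\mU\ni0$. The function $\DD_F:\mU\to(0,\infty)$ is continuous, the regions $\CC_F(\alpha):=\{u\in\mU:\DD_F(u)\geq\alpha\}$ are compact for $\alpha>0$, and
\begin{equation}\label{eq:strict}
\DD_F(\lambda u)>\DD_F(u)\quad\text{for all }u\in\mU\setminus\{0\},\ \lambda\in[0,1).
\end{equation}
\end{itemize}
Put $\alpha_0:=\DD_F(0)$. Inequality (\ref{eq:strict}) is the strict form of the monotonicity axiom of \cite{ZS}. Condition (R) holds for $U_d$ and for the standard Gaussian distribution with their halfspace depths, and for the uniform distribution on $[-1/2,1/2]^d$ with the depth $1/2-\|u\|_\infty$.

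A {\em potential} is a finite convex function on $\mU$ that vanishes at the origin. Every distribution $P$ has exactly one potential $\psi_P$ such that $\nabla\psi_P\#F=P$. Indeed, McCann's convex function is finite on a dense subset of $\mU$, hence on $\mU$. Moreover, by (F1), two potentials whose gradients agree on a dense set have the same gradient Lebesgue-almost everywhere, and so are equal.

\begin{definition}[Monge-Kantorovich depth]
The MK depth of $y\in\R^d$ relative to $P$ is
\[
\MK{P}(y):=\sup\{\DD_F(u):\ u\in\mU,\ y\in\partial\psi_P(u)\},\qquad\sup\emptyset:=0.
\]
\end{definition}

The points $u$ in this definition are the maximizers of $y^\top u-\psi_P(u)$, that is, the vector ranks of $y$ in the sense of \cite{CGHH}. On the Lebesgue-null set where there are several, we thus select the deepest. By (F1), the supremum is attained whenever it is positive, and the regions
\[
\CC_P(\alpha):=\{\MK{P}\geq\alpha\}=\partial\psi_P(\CC_F(\alpha)),\qquad0<\alpha\leq\alpha_0,
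\]
are compact. Every MK depth is therefore admissible in the following sense.

\begin{definition}[Admissible depth]
A function $\DD:\R^d\to[0,\alpha_0]$ is {\em admissible} if its regions $\CC_\DD(\alpha):=\{\DD\geq\alpha\}$ are nonempty and compact for all $\alpha\in(0,\alpha_0]$.
\end{definition}

Equivalently, $\DD$ is nonnegative and upper-semi-continuous, vanishes at infinity, and has maximum $\alpha_0$. Its regions may have holes or be disconnected.

\subsection{Existence and uniqueness}

We can now state our main result.

\begin{theorem}[Prescribed depth]\label{thm:main}
For every admissible $\DD$, there is exactly one distribution $P=P[\DD]$ on $\R^d$ that satisfies (\ref{eq:main}). Its regions obey
\begin{equation}\label{eq:sandwich}
\CC_\DD(\alpha)\subseteq\CC_P(\alpha)\subseteq\conv\CC_\DD(\alpha),\qquad0<\alpha\leq\alpha_0.
\end{equation}
\end{theorem}

\begin{example}
Let $\DD=\alpha_01_K$, with $K$ nonempty and compact. The potential of $P[\DD]$ is the support function of $K$, and the MK depth is $\alpha_01_{\conv K}$. Equality in (\ref{eq:main}) therefore cannot be required everywhere. For spherical $F$, the distribution $P[\DD]$ is the normalized Gauss curvature measure of $\conv K$. \qed
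\end{example}

Uniqueness is a consequence of the following principle. Its hypothesis involves only points observed under $P$.

\begin{theorem}[Comparison]\label{thm:comp}
Let $P$ and $P'$ be arbitrary distributions and let $\alpha\in[0,\alpha_0)$. If $\MK{P}\leq\MK{P'}$ holds $P$-almost everywhere on $\{\MK{P}>\alpha\}$, then $\psi_P\leq\psi_{P'}$ on $\{\DD_F>\alpha\}$.
\end{theorem}

Applying it twice with $\alpha=0$ gives the characterization property.

\begin{corollary}[Characterization]\label{cor:char}
Two distributions $P$ and $P'$ are equal if and only if $\MK{P}=\MK{P'}$ holds $(P+P')$-almost everywhere.
\end{corollary}

Taking $\alpha>0$ gives a local statement: the central part of the depth determines the central vector quantiles, whatever the tails.

\begin{remark}[Necessity of strict monotonicity]
For a quasi-concave $\DD_F$ that is maximal at the origin and satisfies the rest of (R), the characterization property is equivalent to (\ref{eq:strict}). Suppose indeed that $\DD_F(\lambda v)=\DD_F(v)=\alpha$ for some $v\neq0$ and $\lambda\in[0,1)$. If $\alpha=\alpha_0$, the potentials $(v^\top u-t)_+$, $0<t<\|v\|^2$, all have depth $\alpha_01_{[0,v]}$. If $\alpha<\alpha_0$, then $\lambda v$ is interior to $\CC_F(\alpha)$ and lies outside the convex set $\{\DD_F>\alpha\}$, so that $\DD_F$ is constant on some ball. Adding to $\|u\|^2/2$ a small smooth function supported in that ball changes the distribution but not its depth. \qed
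\end{remark}

\subsection{Depths with convex regions}

When the regions of $\DD$ are convex, the two inclusions in (\ref{eq:sandwich}) are equalities.

\begin{corollary}[Convex depths are MK depths]\label{cor:convex}
Every admissible quasi-concave function $\DD$ is the MK depth of exactly one distribution. Equivalently, exactly one potential $\psi$ satisfies $\partial\psi(\CC_F(\alpha))=\CC_\DD(\alpha)$ for all $\alpha\in(0,\alpha_0]$.
\end{corollary}

No compatibility is needed between the shapes of the regions and the levels attached to them. This freedom singles out convex regions.

\begin{proposition}\label{prop:label}
An admissible $\DD$ is quasi-concave if and only if $h\circ\DD$ is an MK depth for every increasing homeomorphism $h$ of $[0,\alpha_0]$.
\end{proposition}

Call a convex set strictly convex if its boundary contains no segment. Under strict convexity, the quantile map has the homeomorphism property assumed in Condition (C) of \cite{CGHH}.

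\begin{theorem}[Regularity]\label{thm:reg}
Let $\DD$ be admissible and continuous, and let $\mY:=\{\DD>0\}$. Suppose that $\DD$ has a unique deepest point and decreases strictly, within $\mY$, along the rays issuing from it. If all regions of $\DD$ and $\DD_F$ are strictly convex, then $\QQ:=\nabla\psi_{P[\DD]}$ is a homeomorphism from $\mU$ onto $\mY$, and $\DD\circ\QQ=\DD_F$.
\end{theorem}

\subsubsection*{Halfspace depth is an MK depth}
Let $P_0$ be any distribution, and let $\DD$ be its halfspace depth, rescaled to have maximum $\alpha_0$. Then $\DD$ is admissible and quasi-concave. With $F=U_d$, Corollary~\ref{cor:convex} says that the halfspace regions of $P_0$ are the images of concentric balls under the subdifferential of a convex function. The starting point of \cite{CGHH} is that this holds for univariate and spherical distributions. It holds, in fact, for all distributions. What is special about those two cases is that, with suitable levels, the map also pushes $U_d$ forward to $P_0$. In general it pushes $U_d$ forward to another distribution, and the signs it attaches to halfspace depth are not distribution-free under $P_0$.

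\subsubsection*{A distribution with square contours}
Let $F=U_2$. For $u=\tau(\cos\theta,\sin\theta)$ with $0<\theta\leq\pi/4$, put
\[
\QQ(u):=\tau\,\big(1,\ S(\theta)\sin\theta\big),\qquad S(\theta):=\sqrt2-\arsinh1+\arsinh(\cot\theta),
\]
and extend $\QQ$ by continuity and by the symmetries of the square. The Jacobian matrix has rows $(\cos\theta,\sin\theta)$ and $(\sin\theta,S(\theta)-\cos\theta)$. Its determinant $S(\theta)\cos\theta-1$ is decreasing and vanishes at $\pi/4$, so $\QQ$ is the gradient of a convex function. The same expression is the derivative of $S(\theta)\sin\theta$, which therefore increases from $0$ to $1$. Hence $\QQ\#U_2$ is the unique distribution whose MK region of probability content $\tau$ is $[-\tau,\tau]^2$ for every $\tau<1$.

\section{Stability and empirical depth-versus-depth plots}\label{sec:stab}

In this section $d\geq2$, $F=U_d$, $\mU$ is the open unit ball, and $\DD_F$ is the halfspace depth of $U_d$. The conjugate $\psi_P^*(y):=\sup_{u\in\mU}[y^\top u-\psi_P(u)]$ is finite and $1$-Lipschitz on $\R^d$, and the MK depth is a fixed, strictly decreasing function of the scalar rank
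\[
r_P(y):=\min\{\|u\|:u\in\partial\psi_P^*(y)\}\in[0,1].
\]
We measure the distance of the depth-versus-depth plot from the diagonal on the scale of ranks, by
\[
\Delta_p(P,P'):=\Big(\int|r_P-r_{P'}|^p\,d(P+P')\Big)^{1/p},\qquad1\leq p<\infty.
\]

\begin{theorem}[Stability]\label{thm:stab}
Let $P$ and $P'$ be any distributions supported in $\bS(L)$. Then
\begin{align}
\sup_{\mU}|\psi_P-\psi_{P'}|&\leq100\,(1+p/d)\,L\,\Delta_p(P,P')^{\frac{p}{p+d}},\label{eq:pot}\\
W_1(P,P')\leq\int\|\QQ_P-\QQ_{P'}\|\,dU_d&\leq40\sqrt{d+p}\;L\,\Delta_p(P,P')^{\frac{p}{2(p+d)}}.\label{eq:W1}
\end{align}
\end{theorem}

The second bound is deduced from the first by an interpolation that halves the exponent. The first bound is saturated by perturbations confined to a small ball, and the interpolation by oscillations spread over a large set. One might expect a loss from combining the two, but for $d\geq3$ there is none.

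\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
Fix $p\in[1,\infty)$. For $d\geq2$ the exponent in (\ref{eq:pot}), and for $d\geq3$ the exponent in the bound (\ref{eq:W1}) on $W_1$, cannot be increased, even at the price of a constant depending on $d$, $p$ and $L$.
\end{theorem}

We do not know the best exponent for $W_1$ when $d=2$.

Theorem~\ref{thm:stab} applies as it stands to two empirical distributions. In that case $\Delta_p$ involves only the ranks of the pooled observations, computed from the discrete-continuous transport problem of \cite{CGHH}, Section 4. For large samples we have the following, with no restriction on supports.

\begin{corollary}[Consistency of the plot]\label{cor:emp}
Let $P$ and $P'$ be absolutely continuous, and let $\hat P_n$ and $\hat P_n'$ be random probability measures that converge weakly to $P$ and $P'$ almost surely. Then $\Delta_p(\hat P_n,\hat P_n')\to\Delta_p(P,P')$ almost surely. The limit is zero if and only if $P=P'$.
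\end{corollary}

\section{Computing the distribution from its depth}\label{sec:comp}

We return to a general reference satisfying (R).

\subsection*{Finitely many levels}
When $\DD$ takes finitely many values, $P[\DD]$ is obtained in a single pass from the center outwards. Let $\alpha_0>\alpha_1>\dots>\alpha_m>0$, let $A_0,\dots,A_m$ be nonempty compact sets, and let $\DD:=\max_j\alpha_j1_{A_j}$. Put $\psi_0(u):=\max_{y\in A_0}y^\top u$ and, for $j=1,\dots,m$,
\begin{equation}\label{eq:rec}
c_j(y):=\max_{v\in\CC_F(\alpha_j)}[y^\top v-\psi_{j-1}(v)],\qquad
\psi_j(u):=\psi_{j-1}(u)\vee\max_{y\in A_j}[y^\top u-c_j(y)].
\end{equation}
We call $u\mapsto y^\top u-c_j(y)$ the {\em plane} of $y\in A_j$, with $c_0:=0$. It is the highest affine function with gradient $y$ that stays below the current potential on the reference region assigned to $y$.

\begin{proposition}\label{prop:rec}
The potential of $P[\DD]$ is $\psi_m$.
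\end{proposition}

\subsection*{General depths}
Rounding an admissible $\DD$ down to multiples of $\alpha_0/n$ gives a depth of the form just considered. The next result shows that the recursion then approximates $P[\DD]$.

\begin{proposition}\label{prop:cont}
If $\DD_n$ and $\DD$ are admissible and $\DD_n\to\DD$ uniformly, then $\psi_{P[\DD_n]}\to\psi_{P[\DD]}$ locally uniformly on $\mU$, and $P[\DD_n]\to P[\DD]$ weakly.
\end{proposition}

Since $P[\MK{P}]=P$, this reconstructs any distribution from its MK depth. It also applies to rescaled empirical halfspace depths, which converge uniformly almost surely \cite{DG}. By (F2), the vector quantiles that Section~\ref{sec:main} attaches to halfspace depth can thus be estimated consistently wherever they are single-valued.

\appendix

\section{Feasible potentials and contact sets}

\subsection{Feasible potentials}
Let $\DD$ be admissible. We call a potential $\psi$ {\em $\DD$-feasible at} $u\in\mU$ if some $y\in\partial\psi(u)$ satisfies $\DD(y)\geq\DD_F(u)$, and {\em $\DD$-feasible} if this holds at every $u\in\mU$.

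\begin{lemma}[Feasibility]\label{lem:feas}
Let $\DD$ be admissible and let $P$ have potential $\psi$.
\begin{enumerate}[(i)]
\item Let $\alpha\geq0$, and suppose that $\MK{P}\leq\DD$ holds $P$-almost everywhere on $\{\MK{P}>\alpha\}$. Then, at every $u$ with $\DD_F(u)>\alpha$, the potential $\psi$ is $\DD$-feasible and $\partial\psi(u)\subseteq\conv\CC_\DD(\DD_F(u))$.
\item If $\psi$ is $\DD$-feasible, then $\MK{P}\leq\DD$ holds $P$-almost everywhere.
\end{enumerate}
\end{lemma}

By (ii), a distribution with potential $\psi$ satisfies (\ref{eq:main}) as soon as
\begin{equation}\label{eq:crit}
\psi\text{ is $\DD$-feasible}\quad\text{and}\quad\CC_\DD(\alpha)\subseteq\partial\psi(\CC_F(\alpha))\ \text{ for all }\alpha\in(0,\alpha_0].
\end{equation}

\subsection{Growth across a shell}

\begin{lemma}[Contact set estimate]\label{lem:abp}
In the setting of Theorem~\ref{thm:stab}, put $M(\rho):=\max_{\bS(\rho)}(\psi_P-\psi_{P'})$. If $\rho\in(0,1)$ and $\sigma>0$ satisfy
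\[
P(r_{P'}-r_P\geq\sigma)<\sigma^d\rho^{1-d}/d,
\]
then $M(\rho)\leq M(\rho/2)+18L\sigma$.
\end{lemma}

\section{Proofs}

When two distributions are involved, we write $\psi,\psi',r,r'$ for $\psi_P,\psi_{P'},r_P,r_{P'}$.

\subsection{Proof of Lemma~\ref{lem:feas}}
(i) At points of differentiability, $\MK{P}(\nabla\psi(u))\geq\DD_F(u)$. Since $\nabla\psi\#F=P$, the hypothesis gives $\DD(\nabla\psi(u))\geq\DD_F(u)$ for $F$-almost every $u$ in the open set $O:=\{\DD_F>\alpha\}$, hence on a dense subset of $O$. Given $u\in O$, approach it through that subset. By (F1), the gradients have a limit point $y\in\partial\psi(u)$, and $\DD(y)\geq\DD_F(u)$ because $\DD$ is upper-semi-continuous and $\DD_F$ is continuous. This is feasibility. In particular, $\DD(\nabla\psi)\geq\DD_F$ at every point of differentiability in $O$. All limits of gradients at $u$ thus belong to the compact set $\CC_\DD(\DD_F(u))$, and (F1) gives the inclusion.

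(ii) It suffices to show that $\MK{P}(y)\leq\DD(y)$ whenever $y=\nabla\psi(u)$ for some point of differentiability $u$. Let $u'\in\mU$ be such that $y\in\partial\psi(u')$. Then $\psi$ is affine on $[u,u']$. Put $u_t:=(1-t)u+tu'$ with $0<t<1$, and let $z\in\partial\psi(u_t)$. The nonnegative function $v\mapsto\psi(v)-\psi(u_t)-z^\top(v-u_t)$ is affine on $[u,u']$ and vanishes at $u_t$, so it vanishes at $u$. Hence $z\in\partial\psi(u)=\{y\}$. Feasibility at $u_t$ now reads $\DD(y)\geq\DD_F(u_t)$. Let $t\to1$ and take the supremum over $u'$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}
Fix $\beta\in(\alpha,\alpha_0]$ and $\lambda\in(0,1)$, and put $G(u):=\psi(\lambda u)/\lambda-\psi'(u)$. The maximizers of $G$ over $\CC_F(\beta)$ form a nonempty compact set. Let $u$ be one of them at which $\DD_F$ is largest, and suppose that $u\neq0$.

By Lemma~\ref{lem:feas}(i), $\psi$ is $\MK{P'}$-feasible at $\lambda u$. There are therefore $y\in\R^d$ and $u'\in\mU$ with
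\[
y\in\partial\psi(\lambda u)\cap\partial\psi'(u'),\qquad\DD_F(u')\geq\DD_F(\lambda u)>\DD_F(u),
\]
where the last inequality is (\ref{eq:strict}). In particular, $u'\in\CC_F(\beta)$. The two subgradient inequalities give
\[
\frac{\psi(\lambda u')-\psi(\lambda u)}{\lambda}\geq y^\top(u'-u)\geq\psi'(u')-\psi'(u),
\]
that is, $G(u')\geq G(u)$. So $u'$ is a deeper maximizer than $u$, a contradiction. Hence $u=0$, and $G\leq G(0)=0$ on $\CC_F(\beta)$. Let $\lambda\to1$ and $\beta\to\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textsc{Step 1.} We first show that there is a largest $\DD$-feasible potential. The linear function $u\mapsto y_0^\top u$, with $y_0\in\CC_\DD(\alpha_0)$, is feasible. If $\psi$ is feasible and $u\in\mU$, there is $y\in\partial\psi(u)\cap\CC_\DD(\DD_F(u))$, and $\psi(u)\leq y^\top u$ because $\psi(0)=0$. The pointwise supremum $\bar\psi$ of all feasible potentials is therefore finite, and it is a potential.

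Given $u$, choose feasible $\psi_n$ with $\psi_n(u)\to\bar\psi(u)$, and $y_n\in\partial\psi_n(u)\cap\CC_\DD(\DD_F(u))$. Along a subsequence, $y_n\to y\in\CC_\DD(\DD_F(u))$. Passing to the limit in $\bar\psi(v)\geq\psi_n(u)+y_n^\top(v-u)$ shows that $y\in\partial\bar\psi(u)$. Thus $\bar\psi$ is feasible.

\textsc{Step 2.} We next check the inclusion in (\ref{eq:crit}). Suppose that $y\in\CC_\DD(\alpha)$ does not belong to $\partial\bar\psi(\CC_F(\alpha))$. Then there is a real number $c$ with
\[
\max_{u\in\CC_F(\alpha)}[y^\top u-\bar\psi(u)]<c<\sup_{u\in\mU}[y^\top u-\bar\psi(u)].
\]
The function $\tilde\psi(u):=\bar\psi(u)\vee(y^\top u-c)$ equals $\bar\psi$ on $\CC_F(\alpha)$, so it is a potential, and it exceeds $\bar\psi$ somewhere. Where $\tilde\psi(u)=\bar\psi(u)$, we have $\partial\tilde\psi(u)\supseteq\partial\bar\psi(u)$. At any other $u$, we have $y\in\partial\tilde\psi(u)$ and $\DD(y)\geq\alpha>\DD_F(u)$. So $\tilde\psi$ is feasible, which contradicts the definition of $\bar\psi$.

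\textsc{Step 3.} By Steps 1 and 2, $P:=\nabla\bar\psi\#F$ satisfies (\ref{eq:main}). The first inclusion in (\ref{eq:sandwich}) is Step 2, and the second follows from Lemma~\ref{lem:feas}(i). If $P'$ also satisfies (\ref{eq:main}), then $\MK{P}=\DD\leq\MK{P'}$ holds $P$-almost everywhere, and $\psi_P\leq\psi_{P'}$ by Theorem~\ref{thm:comp}. By symmetry, $P=P'$. \qed

\subsection{Proof of Proposition~\ref{prop:label}}
One direction is Corollary~\ref{cor:convex}. For the other, let $0<\alpha'<\alpha\leq\alpha_0$, let $y$ be a convex combination of points $y_i\in\CC_\DD(\alpha)$, and let $\Lambda>0$ bound the diameter of $\CC_\DD(\alpha)$. Fix $\delta>0$ with $\bS(\delta)\subseteq\CC_F(\alpha_0/2)$. Given $\eps>0$, choose $h$ such that $h(\alpha')=\alpha_0/2$ and $\CC_F(h(\alpha))\subseteq\bS(\eps)$. Let $\psi$ be the potential of a distribution with MK depth $h\circ\DD$.

We have $y_i\in\partial\psi(u_i)$ with $\|u_i\|\leq\eps$. Taking $z\in\partial\psi(0)\subseteq\CC_\DD(\alpha)$, we get
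\[
\psi(u)\geq\psi(u_i)+y_i^\top(u-u_i)\geq y_i^\top u+(z-y_i)^\top u_i\geq y_i^\top u-\eps\Lambda .
\]
By averaging, $\psi(u)\geq y^\top u-\eps\Lambda$. The function $\psi(u)-y^\top u+2\eps\Lambda\|u\|/\delta$ vanishes at the origin and is positive on the boundary of $\bS(\delta)$, so it has an interior minimizer. At that point, $\psi$ has a subgradient within $2\eps\Lambda/\delta$ of $y$, and this subgradient lies in $\CC_\DD(\alpha')$. Letting $\eps\to0$ and then $\alpha'\to\alpha$ gives $y\in\CC_\DD(\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}
After a translation, the deepest point of $\DD$ is the origin. The set $\mY$ is open and convex, and $\DD$ satisfies (R) together with any distribution having a positive density on $\mY$ and no mass elsewhere. The function $\DD_F$, extended by zero, is admissible and quasi-concave. Corollary~\ref{cor:convex}, with the roles exchanged, gives a convex $\varphi$ on $\mY$ with $\varphi(0)=0$ and $\partial\varphi(\CC_\DD(\alpha))=\CC_F(\alpha)$ for all $\alpha\in(0,\alpha_0]$.

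Put $\psi(u):=\sup_{y\in\mY}[u^\top y-\varphi(y)]$ for $u\in\mU$. If $u\in\partial\varphi(y)$, then $\psi(u)=u^\top y-\varphi(y)$ and $y\in\partial\psi(u)$. It follows that $\psi$ is a potential satisfying (\ref{eq:crit}), so that $\psi=\psi_{P[\DD]}$.

Conversely, let $y\in\partial\psi(u)$. By Corollary~\ref{cor:convex}, $\DD(y)\geq\DD_F(u)$, so $y\in\mY$. Take $v\in\partial\varphi(y)\subseteq\mU$. As $y$ is a subgradient of $\psi$ at both $u$ and $v$, we have $u^\top y-\psi(u)=v^\top y-\psi(v)=\varphi(y)$. Hence $u\in\partial\varphi(y)$, and $\DD_F(u)\geq\DD(y)$. Thus $\partial\psi$ and $\partial\varphi$ are mutually inverse, and $\DD(y)=\DD_F(u)$ on their graph.

The convex set $\partial\psi(u)$ therefore lies in a level set of $\DD$. By strict monotonicity along rays, that level set lies in the boundary of a region, so $\partial\psi(u)$ is a single point. The same applies to $\partial\varphi(y)$. Single-valued subdifferentials are continuous by (F1). \qed

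\subsection{Proof of Lemma~\ref{lem:abp}}
Both potentials are $L$-Lipschitz. If $\sigma\geq\rho/4$, then $M(\rho)-M(\rho/2)\leq L\rho\leq4L\sigma$. Assume $\sigma<\rho/4$ and put $\lambda:=1-4\sigma/\rho\in(0,1)$. For $v\in\bS(\sigma)$ and $y\in\R^d$, define
\begin{gather*}
V(v):=\max_{u\in\bS(\rho)}[\psi(\lambda u+v)-\lambda\psi'(u)],\\
g(y):=\max_{v\in\bS(\sigma)}[y^\top v-V(v)],\qquad\chi(y):=\max_{u\in\bS(\rho)}[y^\top u-\psi'(u)].
\end{gather*}
Here $\|\lambda u+v\|\leq\rho$, the function $V$ is continuous, and $g+\lambda\chi$ is convex and $\rho$-Lipschitz. For all $u\in\bS(\rho)$, $v\in\bS(\sigma)$ and $y\in\R^d$,
\begin{equation}\label{eq:chain}
[y^\top v-V(v)]+\lambda[y^\top u-\psi'(u)]\leq y^\top(\lambda u+v)-\psi(\lambda u+v)\leq\psi^*(y).
\end{equation}
Hence $g+\lambda\chi\leq\psi^*$. Let $\Gamma$ be the closed set on which equality holds.

\textsc{Step 1.} We bound $P(\Gamma)$ from below. Given $v\in\bS(\sigma)$, let $u$ attain $V(v)$ and take $y\in\partial\psi(\lambda u+v)$. Both inequalities in (\ref{eq:chain}) are then equalities. So $y\in\Gamma$ and $v$ attains $g(y)$, whence $v\in\partial g(y)$. Thus $\partial g(\Gamma)\supseteq\bS(\sigma)$. By (F3), the set $E:=\partial(g+\lambda\chi)(\Gamma)\subseteq\bS(\rho)$ has $|E|\geq|\bS(\sigma)|$.

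Since $g+\lambda\chi$ touches $\psi^*$ from below on $\Gamma$, we have $E\subseteq\partial\psi^*(\Gamma)$. Therefore $\nabla\psi(x)\in\Gamma$ at every point of differentiability $x\in E$. The density of $U_d$ on $\bS(\rho)$ is at least $\rho^{1-d}/(d\,|\bS(1)|)$, so
\[
P(\Gamma)\geq U_d(E)\geq\sigma^d\rho^{1-d}/d.
\]

\textsc{Step 2.} By Step 1 and the hypothesis, some $y\in\Gamma$ has $r'(y)<r(y)+\sigma$. Let $v$ attain $g(y)$, and let $u$ attain $\chi(y)$ with $\|u\|\leq r'(y)$. Such a $u$ exists: if $r'(y)\leq\rho$, take the element of least norm in $\partial\psi'^*(y)$, and otherwise take any maximizer. Again (\ref{eq:chain}) consists of equalities, so $u$ attains $V(v)$ and $\lambda u+v\in\partial\psi^*(y)$. Consequently
\[
\|u\|\leq r'(y)<r(y)+\sigma\leq\lambda\|u\|+2\sigma,
\]
which gives $\|u\|<\rho/2$.

For every $x\in\bS(\rho)$, the quantities $\psi(\lambda x+v)-\lambda\psi'(x)$ and $\psi(x)-\psi'(x)$ differ by at most $2L(1-\lambda)\rho+L\sigma=9L\sigma$. Hence $M(\rho)\leq V(v)+9L\sigma\leq\psi(u)-\psi'(u)+18L\sigma\leq M(\rho/2)+18L\sigma$. \qed

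\subsection{Proof of Theorem~\ref{thm:stab}}
Write $\Delta:=\Delta_p(P,P')$ and $\kappa:=(d-1)/(d+p)\in(0,1)$. By Markov's inequality, Lemma~\ref{lem:abp} applies to every $\sigma>(d\Delta^p\rho^{d-1})^{1/(d+p)}$. Since $d^{1/(d+1)}<4/3$ for every integer $d$,
\[
M(\rho)-M(\rho/2)\leq24\,L\,\Delta^{p/(p+d)}\rho^\kappa.
\]
Sum over $\rho,\rho/2,\rho/4,\dots$, using $M(0+)=0$ and $1-2^{-\kappa}\geq\kappa/2$. This gives $M(\rho)\leq48\kappa^{-1}L\Delta^{p/(p+d)}$, where $\kappa^{-1}\leq2(1+p/d)$. Exchanging $P$ and $P'$ proves (\ref{eq:pot}).

Let $w:=\psi-\psi'$ and $\eps:=\sup_\mU|w|$, and let $s(\rho)=d\,|\bS(\rho)|/\rho$ be the area of the sphere of radius $\rho$. If the potentials are smooth, Green's formula and convexity give
\[
\int_{\bS(\rho)}\|\nabla w\|^2\leq2\eps L\,s(\rho)+\eps\int_{\bS(\rho)}\operatorname{div}(\nabla\psi+\nabla\psi')\leq4\eps L\,s(\rho).
\]
The resulting bound extends to general potentials by mollification for $\rho<1$, and then to $\rho=1$. The average of $\|\nabla w\|$ over $\bS(\rho)$ is thus at most $2\sqrt{d\eps L/\rho}$. Now $U_d$ is a mixture of the uniform distributions on the balls $\bS(\rho)$, with mass $1/d$ at $\rho=1$ and mixing density $(d-1)/d$ on $(0,1)$. Therefore $\int\|\nabla w\|\,dU_d\leq4\sqrt{d\eps L}$, and (\ref{eq:W1}) follows from (\ref{eq:pot}). \qed

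\subsection{Proof of Theorem~\ref{thm:sharp}}
Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $d$ and $p$.

\textsc{Step 1.} We begin with (\ref{eq:pot}). Fix $e$ with $\|e\|=1/2$ and, for $0<\sigma<1/4$, consider the potentials
\[
\psi(u)=(\|u-e\|\vee\sigma)+(\|u\|^2-1)/2,\qquad\psi'(u)=\|u-e\|+(\|u\|^2-1)/2.
\]
They are $2$-Lipschitz on $\mU$, and $\sup|\psi-\psi'|=\sigma$. On $\R^d$, both are strongly convex, so their subdifferentials have single-valued inverses defined everywhere. They agree outside $B:=e+\bS(\sigma)$, and therefore $\partial\psi(B)=\partial\psi'(B)$. On that set $|r-r'|\leq2\sigma$, and elsewhere $r=r'$. Hence $\Delta_p^p\leq2(2\sigma)^pU_d(B)\leq C\sigma^{p+d}$, which proves the first claim.

In the remaining steps $d\geq3$. For small $h>0$ and $\eps:=h^2/8$, we construct $P$ and $P'$ on $\bS(4)$ with
\begin{equation}\label{eq:goal}
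\Delta_p(P,P')^p\leq C\eps^{p+d},\qquad W_1(P,P')\geq c\sqrt\eps.
\end{equation}
This proves the second claim.

\textsc{Step 2.} We define the two distributions. Let $e_1,\dots,e_d$ be the standard basis, write $u=(u_1,u_2,w)$ with $w\in\R^{d-2}$, and put $a:=1/4$, $b:=1/2$. For $|\beta|\leq\pi/6$, let
\[
n(\beta):=e_1\cos\beta+e_2\sin\beta,\quad v(\beta):=ae_1+t(\beta)n(\beta),\quad y(\beta):=2n(\beta)+m(\beta)v(\beta),
\]
where $t(\beta)>0$ and $m(\beta)>0$ are fixed by $\|v(\beta)\|=b$ and $\|y(\beta)\|=4$. These functions are smooth, $t\geq1/4$, $m\geq4$, and the first coordinate of $y(\beta)$ exceeds $2$. With $j$ ranging over the integers such that $|jh|\leq\pi/6$, we prescribe ranks on four finite sets:
\[
\begin{array}{ll}
A_0:=\{\pm3e_2\pm e_i:\ i\geq3\}&\text{rank }0,\\[2pt]
A_1:=\{e_1\pm e_2\}&\text{rank }a-\eps,\\[2pt]
A_2:=\{2n(jh):\ j\text{ even}\}\cup\{2n(jh)\pm e_3:\ j\text{ odd}\}\qquad&\text{rank }a,\\[2pt]
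A_3:=\{y(jh)\}&\text{rank }b.
\end{array}
\]
Let $P$ be the distribution produced by the recursion (\ref{eq:rec}), the reference regions being the balls with these radii. Let $P'$ be obtained in the same way with $\eps$ replaced by $0$. Both are carried by $A:=A_0\cup\dots\cup A_3$.

\textsc{Step 3.} We compute the planes for $P$; setting $\eps=0$ gives those for $P'$. The recursion starts with
\[
\psi_0(u)=3|u_2|+\|w\|_\infty,\qquad\psi_1(u)=\psi_0(u)\vee(u_1-a+\eps+|u_2|).
\]
Write the plane of $z\in A_0\cup A_1\cup A_2$ as $z^\top(u-ae_1)+\theta(z)$. Then $\theta=0$ on $A_0$ and $\theta=\eps$ on $A_1$, while on $A_2$
\[
\theta(z)=\min_{u\in\bS(a)}[\psi_1(u)-z^\top(u-ae_1)].
\]
Points of $A_2$ have $1<z_1\leq2$ and $|z_2|\leq1$. For even $j$, the second term of $\psi_1$ shows that the bracket is at least $\eps$, with equality at $u=ae_1$. For odd $j$, the first term shows that it is nonnegative, and at $u=\sqrt{a^2-\eps^2}\,e_1\pm\eps e_3$ it is at most $8\eps^2$. By symmetry, the two points with the same odd index have the same offset. Writing $\theta_j$ for the offset of index $j$, we thus have
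\[
\theta_j=\eps\quad(j\text{ even}),\qquad0\leq\theta_j\leq8\eps^2\quad(j\text{ odd}).
\]

At the point $v(jh)$, with $t=t(jh)$, the planes of $A_0$ and $A_1$ are at most $3t/2+\eps$, and those of index $i$ in $A_2$ equal $2t\cos((i-j)h)+\theta_i$. For small $h$ we have $2t(1-\cos h)>\eps$, so the planes of index $j$ are the highest. Hence $2n(jh)\in\partial\psi_2(v(jh))$; for odd $j$ it is the midpoint of two subgradients. As $y(jh)-2n(jh)$ is an outer normal to $\bS(b)$ at $v(jh)$, the maximum defining $c_3(y(jh))$ is attained at $v(jh)$. The plane of $y(jh)$ is therefore $\ell(jh,u)+\theta_j$, where
\begin{equation}\label{eq:ell}
\ell(\beta,u):=2n(\beta)^\top(u-ae_1)+m(\beta)\,v(\beta)^\top(u-v(\beta)).
\end{equation}
Let $E$ consist of $A_1$ and of the points of even index in $A_2$ and $A_3$. In passing from $P'$ to $P$, the planes of $E$ rise by exactly $\eps$, and all the others by an amount in $[0,8\eps^2]$.

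\textsc{Step 4.} We bound $\Delta_p$. Each plane touches the final potential within the prescribed ball, so no point of $A$ has a rank larger than the prescribed one. Inside the open balls of radii $a-\eps$, $a$ and $b$, the subgradients of $\psi$ have first coordinate at most $0$, $1$ and $2$, respectively. Hence no point of $A$ has a smaller rank either. The same holds for $P'$. Thus $r=r'$ on $A\setminus A_1$, and $|r-r'|=\eps$ on $A_1$.

The two points of $A_1$ are interior to the fixed polytope $\conv(A_0\cup\{2e_1\})$. Their offsets are at most $\eps$, and the vertices of the polytope have nonnegative offsets. Their planes can therefore be the highest only within distance $C\eps$ of $ae_1$. So $(P+P')(A_1)\leq C\eps^d$, which is the first half of (\ref{eq:goal}).

\textsc{Step 5.} We bound $W_1$ from below. Consider the points
\[
u=v(\gamma)+s\,y(\gamma)+(0,0,w),\qquad|\gamma|\leq\pi/12,\quad\tfrac1{20}\leq s\leq\tfrac1{10},\quad\|w\|\leq\tfrac1{20},
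\]
all of which lie in $\mU$. In the $(e_1,e_2)$-plane, $v$ turns counterclockwise with positive speed, $v^\top y>0$, and, with dots denoting derivatives,
\[
\det(v,\dot y)=2v^\top n+m\det(v,\dot v)>0 .
\]
So $y$ also turns counterclockwise with positive speed. It follows that $\|y(\gamma)-y(\beta)\|\geq c|\gamma-\beta|$, and that the Jacobian of $(\gamma,s,w)\mapsto u$, which is $\det(y,\dot v+s\dot y)$ in absolute value, is at least $c$.

By (\ref{eq:ell}), $\ell(\beta,v(\gamma))\leq2t(\gamma)=\ell(\gamma,v(\gamma))$. Since $\ell(\beta,\cdot)$ has gradient $y(\beta)$,
\[
\ell(\gamma,u)-\ell(\beta,u)\geq s\,\|y(\gamma)-y(\beta)\|^2/2\geq c(\gamma-\beta)^2.
\]
In particular $u$ determines $\gamma$, so the parametrization is injective. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\ell(\gamma,u)-\ell(\beta,u)=q(u)(\beta-\gamma)^2+O(|\beta-\gamma|^3),\qquad c\leq q(u)\leq C_1,
\end{equation}
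for some constant $C_1\geq1$. The planes of $A_0\cup A_1\cup A_2$ are at most $2t(\gamma)+12s+\|w\|+\eps$ at $u$, whereas $\ell(\gamma,u)=2t(\gamma)+16s$. For small $h$, under either distribution, the highest plane at $u$ is thus that of some $y(jh)$ with $|jh-\gamma|=O(h)$.

Put $\eta:=1/(32C_1)$, and suppose that the distance from $\gamma/h$ to the nearest odd integer lies in $[1/2-\eta,\,1/2-\eta/2]$. By (\ref{eq:taylor}), under $P'$ the best odd plane exceeds the best even plane by an amount between $c\eta h^2-O(h^3)$ and $\eps/2+O(h^3)$. By Step 3, for small $h$, we then have $\partial\psi'(u)\cap E=\emptyset$, while the highest planes of $\psi$ at $u$ belong to $E$. The set of such $u$ has $U_d$-measure at least $c$. On the other hand, since the planes of $E$ rise the most, $\nabla\psi'(u)\in E$ implies $\nabla\psi(u)\in E$ almost everywhere. Hence $P(E)-P'(E)\geq c$. The sets $E$ and $A\setminus E$ are at distance at least $ch$, so $W_1(P,P')\geq ch$. This is the second half of (\ref{eq:goal}). \qed

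\subsection{Proof of Corollary~\ref{cor:emp}}
It suffices to treat deterministic sequences $P_n\to P$ and $P_n'\to P'$. Every subsequence has a further one along which the $1$-Lipschitz convex functions $\psi_{P_n}^*-\psi_{P_n}^*(0)$ converge to some $\chi$, and the laws of $(U,\nabla\psi_{P_n}(U))$, $U\sim U_d$, converge to a coupling of $U_d$ and $P$. By (F2), $u\in\partial\chi(y)$ on the support of that coupling. The conjugate $\chi^*$ is thus finite on $\mU$, and $\nabla\chi^*\#U_d=P$, so $\chi^*-\psi_P$ is constant on $\mU$. As $\chi^*=+\infty$ outside $\bS(1)$, the difference $\chi-\psi_P^*$ is constant too.

By (F2) again, $r_{P_n}(y_n)\to r_P(y)$ whenever $y_n\to y$ and $\psi_P^*$ is differentiable at $y$, and likewise for $P'$. This covers $(P+P')$-almost every $y$. The ranks being bounded, the extended continuous mapping theorem (\cite{VW}, Theorem 1.11.1) gives the convergence of $\Delta_p$. The last claim is Corollary~\ref{cor:char}. \qed

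\subsection{Proof of Propositions~\ref{prop:rec} and \ref{prop:cont}}
In both cases we verify (\ref{eq:crit}).

For Proposition~\ref{prop:rec}, put $\alpha_{m+1}:=0$. The planes added at stage $j$ lie below $\psi_{j-1}$ on $\CC_F(\alpha_j)$, so $\psi_m=\psi_{j-1}$ there. If $\alpha_{j+1}<\DD_F(u)\leq\alpha_j$, then $\psi_m=\psi_j$ near $u$, and $\partial\psi_m(u)$ meets $A_0\cup\dots\cup A_j$, on which $\DD\geq\alpha_j$. So $\psi_m$ is feasible. The plane of any $y\in A_j$ lies below $\psi_m$ and touches it at a point of $\CC_F(\alpha_j)$, so $y\in\partial\psi_m(\CC_F(\alpha_j))$.

For Proposition~\ref{prop:cont}, let $\psi_n:=\psi_{P[\DD_n]}$. By (\ref{eq:sandwich}), $\partial\psi_n(\CC_F(\alpha))\subseteq\conv\CC_\DD(\alpha/2)$ for large $n$. The $\psi_n$ are thus locally equi-Lipschitz, and every subsequence has a further one converging locally uniformly to a potential $\psi$. Given $u$, take $y_n\in\partial\psi_n(u)$ with $\DD_n(y_n)\geq\DD_F(u)$. By (F2), there is a limit point $y\in\partial\psi(u)$, and $\DD(y)\geq\DD_F(u)$. Given $y$ with $\DD(y)>0$, take $u_n$ with $y\in\partial\psi_n(u_n)$ and $\DD_F(u_n)\geq\DD_n(y)$. By (R), there is a limit point $u\in\CC_F(\DD(y))$, and $y\in\partial\psi(u)$. So $\psi=\psi_{P[\DD]}$, and the whole sequence converges. By (F2), the gradients converge almost everywhere, which gives weak convergence. \qed

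\end{document}
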